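# A Short Proof of the Sharp Regret Characterization for the Big Data Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao and Murthy characterized the limiting regret of Estimate-Then-Optimize (ETO), Integrated-Learning-Optimization (ILO) and Direct Policy Optimization (DPO) in the high-dimensional feature-based newsvendor problem, using the convex Gaussian min-max theorem. We give a short, self-contained proof that uses no Gaussian comparison inequality. One Gaussian integral shows that a combination of the training errors and their dual multipliers inherits the concentration of a standard Gaussian vector. The limiting equations are then read off from the optimality conditions of the training problem. The proof covers every ratio $n/p\to\delta>1$ and all costs, and gives convergence almost surely and in mean.

## 1 Introduction

A newsvendor with feature data can fit a demand model and then optimize, or can train an ordering rule directly on the newsvendor cost [2]. Which choice costs less out of sample? For well-specified models of fixed dimension, the theory favors the first [3]. Qiao and Murthy [1] made the comparison possible when the dimension $p$ grows in proportion to the sample size $n$, by identifying the limiting regret of each approach. The difficult part of their theorem concerns the directly trained rule, which is a quantile regression with an intercept.

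Limits of this kind were first obtained, for smooth losses, by leave-one-out arguments [4, 5] and approximate message passing [6]. Nonsmooth losses are handled by the Convex Gaussian Min-max Theorem (CGMT) [7], which is the route of [1]. The CGMT compares optimal values on compact sets. To locate a minimizer with it, one must also confine that minimizer, reduce an auxiliary problem to scalars, prove uniform convergence, and show that the limiting problem has exactly one solution. The derivation in [1] carries out the reduction and leaves the other steps implicit. For Lipschitz losses without an intercept, existence and uniqueness were settled in [8] through an optimization problem in Hilbert space. Gaussian comparison is applied to quantile regression with an intercept in [9], for small $p/n$, and in [10].

Is this machinery needed for the newsvendor? We show that it is not. The training problem is a linear program, and its basic solutions have explicit densities. Completing a square in these densities shows that one vector built from the solution has a nearly Gaussian histogram. Three exact identities for that histogram then become the three limiting equations. Optimal values of the training problem are never approximated, and there is no auxiliary problem, truncation or smoothing. Boundedness of the estimator and solvability of the equations come out of the same limit. The only result quoted beyond textbook facts is the concentration of an i.i.d. empirical distribution function.

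Several ingredients have precedents. Summing over basic solutions goes back to the finite-sample density of Koenker and Bassett [11]. Conic integral geometry has a related correspondence between random programs and Gaussian measures attached to faces [12]. First-moment (Kac–Rice) calculations give sharp asymptotics for smooth losses in [13], through random matrix theory and a variational problem. The asymptotic Gaussianity of a residual plus a multiple of its score is known from [4, 5, 6]. To our knowledge, the density identity (11) and the resulting finite-sample bound, Proposition 3, are new.

## 2 The Newsvendor Model & the Three Ordering Rules

Demand follows the linear model
$$D=\theta_0^*+\theta^{*\top}X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }X\in\mathbb R^p,\tag{1}$$
with $\sigma>0$. An order $w$ costs $L(w-D)$, where $L(x)=hx^++b(-x)^+$ and $b,h>0$. Write $\phi,\Phi$ for the standard normal density and distribution function, and put $\kappa=\Phi^{-1}(b/(b+h))$. The oracle rule is $w^*(X)=\theta_0^*+\theta^{*\top}X+\sigma\kappa$. The following rules are fitted on $n$ independent samples $(X_i,D_i)$.

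**Estimate-Then-Optimize (ETO).** Let $(\hat\theta_0,\hat\theta)$ be the least-squares fit, and let $\hat\sigma^2$ be its residual sum of squares divided by $n-p$. The order is $\hat\theta_0+\hat\theta^\top X+\hat\sigma\kappa$.

**Integrated-Learning-Optimization (ILO).** Minimize $\sum_iL(w(X_i)-D_i)$ over the rules $w(X)=\theta_0+\theta^\top X+\tilde\sigma\kappa$ with $\theta_0\in\mathbb R$, $\theta\in\mathbb R^p$ and $\tilde\sigma\ge0$.

**Direct Policy Optimization (DPO).** Minimize the same sum over all affine rules.

The intercept absorbs $\tilde\sigma\kappa$, so ILO and DPO have the same optimal rules.

## 3 Sharp Characterizations of the Regret in High Dimensions

**Assumption 1.** $X\sim\mathcal N(0,\frac1pI_p)$, and $n/p\to\delta\in(1,\infty)$ as $n\to\infty$.

The regret $\mathcal R_n$ of a fitted rule is its expected cost on a fresh sample, given the training data, minus that of $w^*$. With $Z\sim\mathcal N(0,1)$, let
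$$\ell(\mu,s)=E\,L(\mu+sZ)=(b+h)\big[s\phi(\mu/s)+\mu\Phi(\mu/s)\big]-b\mu,$$
$$J(\mu,s,\lambda)=E\max_{u\in[-b,h]}\Big\{(\mu+sZ)u-\frac{\lambda u^2}{2}\Big\}-\frac{s^2-\sigma^2}{2\lambda\delta}.$$
In [1], $J$ is written $E[\psi(\mu+sZ;\lambda)]$.

**Theorem 1** (Qiao and Murthy [1]). *Under (1) and Assumption 1,*
$$\boxed{\mathcal R_n\to\ell(\mu^*,s^*)-(b+h)\sigma\phi(\kappa)}$$
*almost surely and in $L^1$. For ETO, $\mu^*=\sigma\kappa$ and $s^*=\sigma(1-1/\delta)^{-1/2}$. For ILO and DPO, $(\mu^*,s^*)$ is the unique solution of*
$$\min_{\mu\in\mathbb R,\ s\ge\sigma}\ \sup_{\lambda>0}\ J(\mu,s,\lambda),\tag{2}$$
*and the supremum is attained there.*

The mode of convergence is not specified in the statement in [1]. Convergence in $L^1$ also covers the regret averaged over the training data.

**Lemma 2.** *If $(\mu^*,s^*,\lambda^*)$ satisfies the deterministic equivalent (DE) conditions (7) of Appendix A, then $(\mu^*,s^*)$ is the unique solution of (2), and $\lambda^*$ attains the supremum.*

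Dividing demand by $\sigma$ divides the fitted rules, the regret, the variables $(\mu,s,\lambda)$ and $J$ by $\sigma$. **From now on we take $\sigma=1$.** We assume $n$ is large, and $C$ denotes constants depending only on $b,h,\delta$.

Write an affine rule as $w(X)=\theta_0^*+\mu+(\theta^*+\sqrt p\,v)^\top X$, and set
$$\alpha=\|v\|,\qquad s=\sqrt{1+\alpha^2}.$$
On a fresh sample $w(X)-D\sim\mathcal N(\mu,s^2)$, so
$$\mathcal R_n=\ell(\mu,s)-\ell(\kappa,1)=\ell(\mu,s)-(b+h)\phi(\kappa).\tag{3}$$
Since $\ell$ is Lipschitz, it suffices to prove that the fitted $(\mu,s)$ tends to $(\mu^*,s^*)$ almost surely and in $L^1$.

Let $G$ be the standard Gaussian $n\times p$ matrix with rows $\sqrt p\,X_i^\top$, and let $\varepsilon$ now denote the vector of training noises. The training errors are $r=\mu\mathbf 1+Gv-\varepsilon$. ILO minimizes $\sum_iL(r_i)$, a linear program bounded below, so a minimizer exists. At any minimizer there is a multiplier $u\in[-b,h]^n$ with
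$$u_i\in\partial L(r_i)\ \text{ for all }i,\qquad \mathbf 1^\top u=0,\qquad G^\top u=0.\tag{4}$$
The first condition says that $u_i=h$ if $r_i>0$ and $u_i=-b$ if $r_i<0$. Call $i$ *free* if $-b<u_i<h$; then $r_i=0$. The proof rests on the vector
$$z=\frac{Gv-\varepsilon}{s}+\beta\,\frac{u}{\|u\|},\qquad \beta=\frac{\sqrt p\,\alpha}{s}.\tag{5}$$

**Proposition 3** (Gaussian domination). *For any measurable choice of a solution of (4), almost surely $v\neq0$ and exactly $p+1$ indices are free. If $\gamma$ is the standard Gaussian measure on $\mathbb R^n$, then every Borel set $A$ satisfies*
$$P(z\in A)\le Cn^4\sqrt{\gamma(A)}.$$

Thus an event that is exponentially unlikely for $n$ independent standard normals is exponentially unlikely for $z$. Appendices A and B prove Lemma 2 and Proposition 3. Appendices C and D prove Theorem 1.

## 4 Comparing ETO vs ILO via DE Optimality Conditions

The proof also gives a simple description of the ILO limit. Let $\Pi_I(x)$ be the point of the interval $I$ nearest to $x$. Appendix D produces an interval $I$ of Gaussian measure $1/\delta$, on which the average of $\Phi$ is $h/(b+h)$, such that
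$$s^*=\big(1-\delta\operatorname{Var}\Pi_I(Z)\big)^{-1/2},\qquad \mu^*=-s^*E\,\Pi_I(Z).\tag{6}$$
Integration by parts gives $\operatorname{Cov}(Z,\Pi_I(Z))=1/\delta$, so $\operatorname{Var}\Pi_I(Z)>1/\delta^2$ by Cauchy–Schwarz. Hence $s^*$ is always larger for ILO than for ETO. When $b=h$, we have $\kappa=0$ and $\ell(\mu,s)\ge\ell(0,s)=2b\phi(0)s$, so ETO has strictly smaller limiting regret for every $\delta>1$. For $b\ne h$, see the numerical comparison in [1].

The argument uses the Gaussian noise and the piecewise linear cost assumed in Theorem 1. It does not replace the CGMT for general noise or regularized estimators.

## A Deterministic Equivalent (DE) Optimality Conditions

For $\mu\in\mathbb R$, $s>1$ and $\lambda>0$, put $U=\Pi_{[-b,h]}\big((\mu+sZ)/\lambda\big)$. The DE conditions, which are (K1)–(K3) of [1], read
$$EU=0,\qquad \lambda E[ZU]=\frac{s}{\delta},\qquad \lambda^2EU^2=\frac{s^2-1}{\delta}.\tag{7}$$

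**Proof of Lemma 2.** This is a weak duality argument. Let $U$ correspond to $(\mu^*,s^*,\lambda^*)$. Write $Y=\mu^*+s^*Z$, $\alpha^*=\sqrt{s^{*2}-1}$ and $V=1/(\lambda^*\delta)$.

As $U$ is the projection of $Y/\lambda^*$, it maximizes $(Y-\lambda^*U)u$ over $u\in[-b,h]$. Also $\lambda^*Uu-\lambda u^2/2\le(\lambda^*U)^2/(2\lambda)$. Adding these bounds and using (7) gives
$$J(\mu^*,s^*,\lambda)\le E[(Y-\lambda^*U)U]=V\qquad\text{for all }\lambda>0.$$

For any $\mu$ and $s=\sqrt{1+\alpha^2}$ with $\alpha\ge0$, the choice $u=U$ in the definition of $J$ gives
$$J(\mu,s,\lambda)\ge V\Big(ss^*-\frac{\lambda\alpha^{*2}}{2\lambda^*}-\frac{\lambda^*\alpha^2}{2\lambda}\Big).\tag{8}$$
The supremum of the right side over $\lambda$ is $V(ss^*-\alpha\alpha^*)$. By Cauchy–Schwarz for $(1,\alpha)$ and $(1,\alpha^*)$, this exceeds $V$ unless $s=s^*$.

At $s=s^*$ and $\lambda=\lambda^*$, the right side of (8) equals $V$. Equality then holds in (8) exactly when $U=\Pi_{[-b,h]}((\mu+s^*Z)/\lambda^*)$ almost surely, because the maximizer in $J$ is unique. Since $P(-b<U<h)>0$, this means $\mu=\mu^*$. ∎

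## B Gaussian Domination: Proof of Proposition 3

### B.1 Basic Solutions

The *pattern* of a zero-sum vector $u\in[-b,h]^n$ records which coordinates equal $-b$, which equal $h$, and which are free. Fix a pattern $F$ with $k$ free indices. Let $T$ be the space of zero-sum vectors supported on them, so $\dim T=(k-1)^+$. The vectors with pattern $F$ lie in a fixed translate $u_0+T$ with $u_0\perp T$.

A solution of (4) with this pattern satisfies
$$Gv-\varepsilon\perp T,\qquad G^\top u=0.$$
If $k>p+1$, then $\dim T>p$, and the first condition almost surely has no solution $v$. If $k<p+1$, then $u$ is a nonzero vector in the fixed space $T+\mathbb Ru_0$. That space has dimension at most $p$, so $G^\top$ is almost surely injective on it. There are finitely many patterns, so almost surely $k=p+1$. We consider only such patterns from here on.

Since $u_0$ has a coordinate equal to $-b$ or $h$, we have $\|u_0\|\ge\min(b,h)$. Choose an orthonormal basis of $\mathbb R^n$ whose first $p$ vectors span $T$ and whose next vector is $u_0/\|u_0\|$. In this basis, with row blocks of sizes $p$, $1$ and $n-p-1$, write
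$$G=\begin{pmatrix}B\\ \xi^\top\\ G'\end{pmatrix},\qquad \varepsilon=\begin{pmatrix}\varepsilon_1\\ \varepsilon_2\\ \varepsilon'\end{pmatrix}.$$
All entries are still independent standard normals. Whether or not $F$ is the optimal pattern, define
$$v=B^{-1}\varepsilon_1,\qquad y=-B^{-\top}\xi,\qquad \rho=\xi^\top v-\varepsilon_2,\qquad \zeta=(G'v-\varepsilon')/s.$$
Here $\alpha,s,\beta$ are the same functions of $v$ as before, and $v\ne0$ almost surely. Put $\omega=\|y\|$ and $q=\sqrt{1+\omega^2}$. Conditioning on the first $p+1$ rows shows that $\zeta$ is standard Gaussian and independent of $(v,y,\rho)$.

If the solution of (4) has pattern $F$, then its slope is this $v$, and $Gv-\varepsilon=(0,\rho,s\zeta)$ and $u=\|u_0\|(y,1,0)$. On that event $\omega\le\|u\|/\|u_0\|\le C\sqrt n$, and $z$ equals
$$z_F:=\Big(\frac{\beta y}{q},\ \frac\rho s+\frac\beta q,\ \zeta\Big).\tag{9}$$

### B.2 The Density of a Basic Solution

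Given $B$, the substitution $(\varepsilon_1,\xi,\varepsilon_2)=(Bv,\,-B^\top y,\,-\rho-y^\top Bv)$ is a bijection. Its Jacobian matrix is block triangular, with absolute determinant $(\det B)^2$. So $(v,y,\rho)$ has density
$$f=(2\pi)^{-p-\frac12}\,E_B\Big[(\det B)^2\,e^{-\frac12\left(\|Bv\|^2+\|B^\top y\|^2+(\rho+y^\top Bv)^2\right)}\Big].$$

The law of $B$ is invariant under left and right orthogonal maps, so we may evaluate this at $v=\alpha e_1$ and $y=\omega e_1$. Let $\tilde B$ be $B$ with its first column multiplied by $s$ and its first row by $q$. Put $t=\alpha\rho/(sq)$, so that $\rho^2-\omega^2t^2=\rho^2/s^2+t^2$. Completing the square gives
$$\|B\|_{\rm F}^2+\|Bv\|^2+\|B^\top y\|^2+(\rho+y^\top Bv)^2=\|\tilde B+\omega t\,e_1e_1^\top\|_{\rm F}^2+\frac{\rho^2}{s^2}+t^2,$$
while $(\det B)^2\,dB=(sq)^{-p-2}(\det\tilde B)^2\,d\tilde B$.

For a standard Gaussian $p\times p$ matrix $N$ and real $x$, we have $E\det(N-xe_1e_1^\top)^2=(p-1)!\,(p+x^2)$. Indeed, when the square is expanded over pairs of permutations, every term with two distinct permutations has mean zero. Therefore
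$$f=\frac{(p-1)!\,(p+\omega^2t^2)}{(2\pi)^{p+1/2}(sq)^{p+2}}\;e^{-\frac12(\rho^2/s^2+t^2)}.\tag{10}$$

Now fix $v\neq0$. The map $y\mapsto\beta y/q$ is injective, with radial derivative $\beta/q^3$ and $p-1$ tangential derivatives $\beta/q$. So $(y,\rho,\zeta)\mapsto z_F$ is injective with Jacobian $\beta^p/(sq^{p+2})$. Since $\beta^2=p-p/s^2$ and $\rho\beta/(sq)=t\sqrt p/s$, formula (9) gives
$$\|z_F\|^2=\Big(\frac{\rho^2}{s^2}+t^2+\|\zeta\|^2\Big)+p-\Big(t-\frac{\sqrt p}{s}\Big)^2.$$
Multiply (10) by the density of $\zeta$ and divide by the Jacobian. On its range, $(v,z_F)$ has density
$$\boxed{\frac{e^{-\|z\|^2/2}}{(2\pi)^{n/2}}\cdot\frac{K_p}{\alpha^ps}\cdot(p+\omega^2t^2)\,e^{-\frac12(t-\sqrt p/s)^2}},\qquad K_p=(p-1)!\Big(\frac{e}{2\pi p}\Big)^{p/2}.\tag{11}$$
Because $t^2\le2p+2(t-\sqrt p/s)^2$, the factor $(p+\omega^2t^2)e^{-(t-\sqrt p/s)^2/2}$ is at most $Cn^2$ wherever $\omega\le C\sqrt n$.

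### B.3 Summing over Patterns

By (4) and (5), a solution with pattern $F$ has $z\in\beta R_F$, where $R_F$ is the deterministic set
$$R_F=\Big\{x+m\mathbf 1+\frac{u}{\|u\|}:\ m\in\mathbb R,\ \ u\text{ has zero sum and pattern }F,\ \ u_i\in\partial L(x_i)\text{ for all }i\Big\}.$$

These sets are disjoint. To see this, suppose $x+m\mathbf 1+u/\|u\|=x'+m'\mathbf 1+u'/\|u'\|$, labeled so that $\sum L(x_i)\ge\sum L(x_i')$. Then $u^\top x=\sum L(x_i)\ge\sum L(x'_i)\ge u^\top x'$. Taking the inner product of the supposed equality with $u$ gives $u^\top u'\ge\|u\|\|u'\|$. So $u$ and $u'$ lie on the same ray from the origin. Both are on the boundary of $[-b,h]^n$, hence $u=u'$.

Moreover, any two free coordinates of a point of $\beta R_F$ differ by at most $\sqrt2\beta$. A union bound over pairs of coordinates gives $\gamma(\bigcup_F\beta R_F)\le n^2\beta$. Thus
$$\sum_F\gamma(A\cap\beta R_F)\le\min\{\gamma(A),\,n^2\beta\}\le n\sqrt{\beta\,\gamma(A)}.$$

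Integrate (11) over $\{z\in A\cap\beta R_F,\ \omega\le C\sqrt n\}$ and sum over $F$. With polar coordinates for $v$, this yields
$$P(z\in A)\le Cn^3p^{1/4}\sqrt{\gamma(A)}\;K_p\,\frac{2\pi^{p/2}}{\Gamma(p/2)}\int_0^\infty\frac{d\alpha}{\alpha^{1/2}(1+\alpha^2)^{3/4}}.$$
The integral is finite, and $K_p\cdot2\pi^{p/2}/\Gamma(p/2)\to\sqrt2$ by Stirling's formula. ∎

## C Proof for Theorem 1 (ETO Part)

This part is the classical calculation behind Hotelling's statistic [14]. Let $W=[\mathbf 1,G]$, and let $(d,v)$ minimize $\|d\mathbf 1+Gv-\varepsilon\|$. The ETO rule has slope error $v$ and $\mu=d+\hat\sigma\kappa$, where $(n-p)\hat\sigma^2\sim\chi^2_{n-p-1}$.

Let $G_c$ be $G$ with its columns centered. Given $G$, we have $v\sim\mathcal N(0,M)$ with $M=(G_c^\top G_c)^{-1}$. The law of $M$ is orthogonally invariant, so $\|v\|^2$ is distributed as $M_{11}$ times an independent $\chi^2_p$. Now $1/M_{11}$ is the squared distance from the first column of $G$ to the span of the other $p$ columns of $W$. Hence
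$$\|v\|^2\sim\chi^2_p/\chi^2_{n-p},$$
with independent numerator and denominator.

The sample means $\bar g,\bar\varepsilon$ of the rows of $G$ and of $\varepsilon$ are independent of the centered data, which determine $v$. So, given $v$, the intercept $d=\bar\varepsilon-\bar g^\top v$ is $\mathcal N(0,s^2/n)$.

Chi-square and Gaussian tail bounds, with the Borel–Cantelli lemma, now give almost surely
$$s^2\to1+\frac1{\delta-1}=\frac1{1-1/\delta},\qquad \mu\to\kappa.$$
Since $E\|v\|^2=p/(n-p-2)$, the pair $(\mu,s)$ is bounded in $L^2$, so it also converges in $L^1$. By (3), the ETO part follows. ∎

For later use, note that
$$E\operatorname{tr}\big[(W^\top W)^{-1}\big]=E\big[d^2+\|v\|^2\big]\le C.\tag{12}$$

## D Proof for Theorem 1 (ILO & DPO Part)

### D.1 Three Exact Identities

Put $m_n=-\mu/s$, $\tau_n=\beta/\|u\|$ and $I_n=[m_n-\tau_nb,\ m_n+\tau_nh]$. By (5),
$$z_i=r_i/s+m_n+\tau_nu_i.$$
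By (4), $z_i$ is interior to $I_n$ if $i$ is free. It is at or above the right endpoint if $u_i=h$, and at or below the left endpoint if $u_i=-b$. In every case $\Pi_{I_n}(z_i)=m_n+\tau_nu_i$.

Hold the data fixed, and let $Z_n$ be a uniformly chosen coordinate of $z$, with distribution function $\Phi_n$. There are $p+1$ free indices, $\mathbf 1^\top u=0$, and $\tau_n\|u\|=\beta$. These three facts say that
$$P(Z_n\in\operatorname{int}I_n)=\frac{p+1}{n},\qquad E\,\Pi_{I_n}(Z_n)=m_n,\qquad \operatorname{Var}\Pi_{I_n}(Z_n)=\frac pn\Big(1-\frac1{s^2}\Big).\tag{13}$$
Since $E\,\Pi_{I_n}(Z_n)=m_n+\tau_nh-\int_{I_n}\Phi_n(x)\,dx$, the second identity says that the average of $\Phi_n$ over $I_n$ is $h/(b+h)$.

### D.2 Passing to the DE Conditions

Let $\Delta_n=\sup_x|\Phi_n(x)-\Phi(x)|$.

**Claim.** *Along any sequence of solutions satisfying (13), with $n\to\infty$ and $\Delta_n\to0$, the pair $(\mu,s)$ converges, and its limit is the unique solution of (2).*

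*Proof.* From any subsequence, extract a further one along which the endpoints of $I_n$ converge to $a_-,a_+\in[-\infty,\infty]$. The first identity gives $\Phi(a_+)-\Phi(a_-)=1/\delta\in(0,1)$. So $a_-<a_+$, and at most one of them is infinite. If one were infinite, the average of $\Phi_n$ over $I_n$ would tend to $0$ or $1$, whereas it equals $h/(b+h)$. Hence $I=[a_-,a_+]$ is bounded, $m_n\to m\in\mathbb R$ and $\tau_n\to\tau\in(0,\infty)$.

Put
$$U=\frac{\Pi_I(Z)-m}{\tau}=\Pi_{[-b,h]}\Big(\frac{Z-m}{\tau}\Big).$$
Gaussian integration by parts gives $\tau E[ZU]=P(Z\in I)$. Also $Z_n\to Z$ in law, and $\Pi_{I_n}$ converges uniformly to the bounded continuous function $\Pi_I$. So (13) yields
$$\tau E[ZU]=\frac1\delta,\qquad EU=0,\qquad 1-\frac1{s^2}\to\delta\tau^2EU^2.$$

The product $(Z-m-\tau U)U$ vanishes for $Z\in I$ and is positive otherwise. Taking expectations gives $0<\tau^2EU^2<\tau E[ZU]=1/\delta$. Therefore $s$ tends to some $s^*\in(1,\infty)$, and $\mu\to\mu^*=-ms^*$, as in (6).

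With $\lambda^*=\tau s^*$, the last display is exactly (7). By Lemma 2, $(\mu^*,s^*)$ is the unique solution of (2), and $\lambda^*$ attains the supremum. In particular the limit does not depend on the subsequence. ∎

### D.3 Deriving the Limiting Regret

The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that the empirical distribution function of $n$ i.i.d. variables is uniformly within $\eta$ of their distribution function, except with probability at most $2e^{-2n\eta^2}$. Proposition 3 therefore gives
$$P(\Delta_n>\eta)\le Cn^4e^{-n\eta^2}\qquad\text{for every }\eta>0.\tag{14}$$
By Borel–Cantelli, $\Delta_n\to0$ almost surely. The Claim shows that (2) has a unique solution and that $(\mu,s)\to(\mu^*,s^*)$ almost surely.

It remains to prove convergence in mean. Let $Q_n=|\mu-\mu^*|+|s-s^*|$ and fix $\eta'>0$. There is an $\eta>0$ such that, for all large $n$, $\Delta_n\le\eta$ implies $Q_n\le\eta'$; otherwise some sequence would contradict the Claim. By (14), $P(Q_n>\eta')$ is exponentially small in $n$.

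Comparing the training cost with that of $(\mu,v)=0$ gives $\|r\|\le\|r\|_1\le C\sqrt n\,\|\varepsilon\|$. Since $W\binom{\mu}{v}=r+\varepsilon$, it follows that
$$\mu^2+\|v\|^2\le Cn\|\varepsilon\|^2\operatorname{tr}\big[(W^\top W)^{-1}\big].$$
By (12) and the independence of $W$ and $\varepsilon$, we get $EQ_n^2\le Cn^2$. Cauchy–Schwarz then gives
$$EQ_n\le\eta'+Cn\,P(Q_n>\eta')^{1/2}=\eta'+o(1).$$
Hence $(\mu,s)\to(\mu^*,s^*)$ in $L^1$ as well, and (3) gives Theorem 1. ∎
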